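\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath,cite}

\begin{document}
\title{Sharp Worst-Case Loss Bounds for an Online Convex Mixture of Two Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case behavior of the standard rule that mixes two experts through a sigmoid weight trained by gradient descent. Let $\mu$ be the learning rate and let all signals be bounded by $Y$. For every $\mu<8/Y^2$, the accumulated squared error after $n$ rounds is at most $(1-\mu Y^2/8)^{-2}$ times that of the best convex combination, plus an explicit term of order $\ln n$. The earlier deterministic bound for this rule assumes that the weight stays away from $0$ and $1$, and its factor diverges as that assumption is relaxed. Our bound needs no such assumption. Its factor is the smallest possible, and no finite factor exists for $\mu\ge 8/Y^2$. For each attainable factor we find the exact coefficient of $\ln n$. We also show that, with the best learning rate and clipping level, the worst-case regret of the rule is $(1/2+o(1))Y^2\sqrt{n\ln n}$.
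\end{abstract}

\section{Introduction}
\label{sec:intro}
A common way to estimate a signal whose statistics are unknown is to run two estimators side by side and learn how to weight them. In the convex mixture of Arenas-Garc\'ia, Figueiras-Vidal and Sayed \cite{convex}, the weight is the sigmoid of an auxiliary variable that follows the gradient of the squared error. The mean-square behavior of this rule has been studied under statistical models \cite{convex,kozat}. Donmez, Tunc and Kozat \cite{source} (see also the journal version \cite{journal}) gave a guarantee for individual sequences: the loss of the mixture is at most a factor times the loss of the best convex combination, plus a constant. Their theorem assumes that the weight remains in an interval $[\lambda_0,1-\lambda_0]$. Their factor grows like $1/\lambda_0$, and it does not tend to one with the learning rate.

The same rule is an instance of gradient descent on a reparameterized convex loss. Amid and Warmuth \cite{amid} related such methods to mirror descent in continuous time. In discrete time, Ghai, Lu and Hazan \cite{ghai} obtained regret $O(n^{2/3})$, and Barakat et al.\ \cite{barakat} recently improved this to $O(\sqrt n)$. These two results require a bounded domain and bounded derivatives of the inverse parameterization. For the mixture, they cover a weight clipped to $[\lambda^+,1-\lambda^+]$ and comparators in that interval, with constants that grow polynomially in $1/\lambda^+$. The worst-case bounds for a sigmoid neuron in \cite{neuron} concern the entropic loss and do not apply to the squared error.

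In this paper, we analyze the rule on the whole interval $[0,1]$ and prove matching upper and lower bounds. We remove the confinement assumption of \cite{source} and replace its factor by the optimal one, for every learning rate at which a finite factor exists. We then find the leading term of the additive error, and the leading term of the ordinary regret under the best tuning. For the clipped rule, our bound also reduces the dependence on $1/\lambda^+$ in the $O(\sqrt n)$ regret from polynomial to logarithmic. The lower bounds concern this particular rule. Other algorithms, such as the online Newton step \cite{hak}, have logarithmic regret for the same problem.

Section~\ref{sec:problem} describes the algorithm and the earlier bound. Section~\ref{sec:analysis} contains the results, stated as three theorems and a lemma. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conclusion} concludes.

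\section{Problem Description}
\label{sec:problem}
The desired signal $y_t$ and the expert outputs $\hat y_{1,t},\hat y_{2,t}$ are arbitrary sequences in $[-Y,Y]$. At time $t$, the mixture outputs
\[
\hat y_t=\lambda_t\hat y_{1,t}+(1-\lambda_t)\hat y_{2,t},\qquad
\lambda_t=\frac{1}{1+\exp(-\rho_t)}.
\]
Write $e_t=y_t-\hat y_t$ and $d_t=\hat y_{1,t}-\hat y_{2,t}$. Starting from $\rho_1=0$, the update is
\begin{equation}
\rho_{t+1}=\Pi\bigl(\rho_t+\mu e_td_t\lambda_t(1-\lambda_t)\bigr). \label{eq:update}
\end{equation}
Here $\mu>0$, and $\Pi$ clips to $[-\rho^+,\rho^+]$, where $\rho^+=\ln((1-\lambda^+)/\lambda^+)$ and $0\le\lambda^+<1/2$. The value $\lambda^+=0$ means that there is no clipping, and this is our main case.

For $\beta\in[0,1]$, let $\hat y_{\beta,t}=\beta\hat y_{1,t}+(1-\beta)\hat y_{2,t}$ and $\rho_\beta=\ln(\beta/(1-\beta))\in[-\infty,\infty]$. The accumulated losses are
\[
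L_n=\sum_{t=1}^n e_t^2,\qquad
L_n(\beta)=\sum_{t=1}^n(y_t-\hat y_{\beta,t})^2,\qquad
L_n^*=\min_{\beta\in[0,1]}L_n(\beta).
\]
For a factor $A\ge1$, we define
\[
R_n(A)=\sup\,\bigl(L_n-AL_n^*\bigr),
\]
where the supremum is over all three sequences. Thus $R_n(1)$ is the ordinary worst-case regret. The normalized learning rate is
\[
b=\mu Y^2/8 .
\]

The theorem of \cite{source} concerns runs of the unclipped recursion on which $\lambda_t\in[\lambda_0,1-\lambda_0]$ for all $t$. With
\[
z=\frac{1-4\lambda_0(1-\lambda_0)}{1+4\lambda_0(1-\lambda_0)},\qquad
\mu=\frac{8\epsilon(1+z)}{(2\epsilon+1)Y^2},
\]
it gives $L_n\le A_0L_n^*+O(1/\epsilon)$, where
\begin{equation}
A_0=\frac{2\epsilon+1}{1-z^2}=\frac{1}{(1-b)^2-(z-b)^2}. \label{eq:old}
\end{equation}
The second expression follows from $(1+z)/(2\epsilon+1)=1+z-2b$.

Dividing all signals by $Y$ and multiplying $\mu$ by $Y^2$ leaves the weights unchanged and divides the losses by $Y^2$. In all proofs we therefore take $Y=1$ and $\mu=8b$.

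\section{A Deterministic Analysis}
\label{sec:analysis}
We begin with a bound that holds for every $n$. A lemma then supplies sequences on which the algorithm performs badly. The last two theorems show that these sequences are asymptotically the worst ones.\\

\noindent
{\bf Theorem 1:} Let $0<b<1$. For all sequences in $[-Y,Y]$, all $n$ and all $\beta\in[\lambda^+,1-\lambda^+]$, the algorithm \eqref{eq:update} satisfies
\begin{equation}
L_n\le\frac{L_n(\beta)}{(1-b)^2}
+\frac{2\bigl(1+\min\{|\rho_\beta|,|\rho_{n+1}|\}\bigr)}{\mu(1-b)},
\qquad |\rho_{n+1}|\le\ln(150+9bn). \label{eq:main}
\end{equation}
In particular, without clipping and without any condition on the weights,
\begin{equation}
L_n\le\frac{L_n^*}{(1-b)^2}+\frac{2+2\ln(150+9bn)}{\mu(1-b)}. \label{eq:free}
\end{equation}
If $\lambda^+>0$, then for every window $t_1\le t\le t_2$ and all $\beta_t\in[\lambda^+,1-\lambda^+]$,
\begin{equation}
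\sum_{t=t_1}^{t_2}e_t^2\le\frac{1}{(1-b)^2}\sum_{t=t_1}^{t_2}(y_t-\hat y_{\beta_t,t})^2
+\frac{4}{\mu(1-b)\lambda^+}\Bigl(1+\sum_{t=t_1}^{t_2-1}|\beta_{t+1}-\beta_t|\Bigr). \label{eq:track}
\end{equation}

By \eqref{eq:old}, the factor $(1-b)^{-2}$ is smaller than $A_0$ except when $z=b$, where the two agree. It does not involve $\lambda_0$, and it tends to one as $\mu\to0$. On the runs considered in \cite{source} we have $|\rho_{n+1}|\le\ln(1/\lambda_0)$, so the additive term in \eqref{eq:main} is then independent of $n$, as it is there.

The theorem also bounds the ordinary regret. Let $\Lambda=1+\min\{\rho^+,\ln(150+9n)\}$, and let $\beta\in[\lambda^+,1-\lambda^+]$ satisfy $L_n(\beta)\le K$. For $b\le1/2$ we have $(1-b)^{-2}\le1+6b$, so $L_n-L_n(\beta)\le6bK+Y^2\Lambda/(2b)$. The choice $b=\min\{1/2,Y\sqrt{\Lambda/(12K)}\}$ gives
\[
L_n-L_n(\beta)\le Y\sqrt{12K\Lambda}+Y^2\Lambda .
\]
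One may always take $K=4Y^2n$. This is the logarithmic dependence on $1/\lambda^+$ mentioned in Section~\ref{sec:intro}.\\

\noindent
{\bf Proof:} We bound the loss in each round by the decrease of a potential, following the method of \cite{clw,kw} that is also used in \cite{source}. A factor of the form $(1-b)^{-2}$ arises in \cite{clw} for linear gradient descent. The new ingredient is a potential for which this factor survives the sigmoid.

Put $a=1-b$, $x_t=\rho_t/2$, $x_\beta=\rho_\beta/2$ and $\xi=2\beta-1=\tanh x_\beta$. We fix a round, drop the index $t$, and write
\[
\tau=\tanh x=2\lambda-1,\qquad \kappa=1-\tau^2,\qquad
r=y-\hat y_\beta=e+\tfrac12(\tau-\xi)d .
\]
Before clipping, the update moves $x$ to $x+h$, where $h=b\kappa ed$. Exchanging the experts changes the signs of $x,h,\xi$ and $d$.

\emph{1) The size of a step.} Negating all three signals preserves $ed$, so in bounding $ed$ we may assume $0\le d\le2$. Then $e=y-\hat y_2-\lambda d\le2-\lambda d$. Maximizing $d(2-\lambda d)$ over $[0,2]$, and then exchanging the experts, gives
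\begin{equation}
-G(-\tau)\le ed\le G(\tau),\qquad
G(\tau)=\begin{cases}2(1-\tau),&\tau\le0,\\ 2/(1+\tau),&\tau\ge0.\end{cases} \label{eq:G}
\end{equation}
Consequently,
\begin{equation}
h\le\begin{cases}2b\kappa(1-\tau),&\tau\le0,\\ 2b(1-\tau),&\tau\ge0,\end{cases}
\qquad\text{and}\qquad |h|\le\min\Bigl\{\frac{64b}{27},\,4b\kappa\Bigr\}. \label{eq:h}
\end{equation}

\emph{2) A family of potentials.} For a positive, even, piecewise continuous function $W$, let
\begin{equation}
V_\beta(x)=\int_0^xW(s)(\tanh s-\xi)\,ds. \label{eq:V}
\end{equation}
For $h\ne0$, define
\[
T=\kappa\int_0^1W(x+hv)\,dv,\qquad
P=\frac{2\kappa^2}{h}\int_0^1W(x+hv)\bigl(\tanh(x+hv)-\tau\bigr)\,dv\ \ge0 .
\]
Splitting $\tanh s-\xi$ as $(\tau-\xi)+(\tanh s-\tau)$ gives the identity
\[
V_\beta(x+h)-V_\beta(x)=2bTe(r-e)+\tfrac12b^2e^2d^2P .
\]
We use $d^2\le4$, and $2per\le Ar^2+p^2e^2/A$ with $p=T/a$, to obtain
\begin{equation}
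e^2-Ar^2+\frac{V_\beta(x+h)-V_\beta(x)}{ab}
\le\Bigl[Q_A(T/a)+\frac{2b}{a}P\Bigr]e^2,\qquad Q_A(p)=\frac{p^2}{A}-2p+1. \label{eq:step}
\end{equation}
If $h=0$, then $e=0$ or $r=e$, so the left side is nonpositive for every $A\ge1$. For $A=a^{-2}$, the bracket is nonpositive exactly when
\begin{equation}
(T-1)^2\le\frac{2b}{a}(T-P). \label{eq:key}
\end{equation}

The choice $W=1$ gives, up to a constant, the Kullback--Leibler divergence used in \cite{source}. The choice $W=\cosh^2$ gives the divergence matched to the sigmoid in the sense of \cite{amid}. We use the first near the origin and a multiple of the second in the tails:
\begin{equation}
W(s)=\max\{1,\,w\cosh^2s\},\qquad w=\exp(-\gamma),\qquad \gamma=2b^2+\tfrac12b^3. \label{eq:W}
\end{equation}
Steps 3--6 prove \eqref{eq:key} for this $W$. By symmetry we assume $h>0$. Put
\[
f(s)=\frac{\cosh(x+s)}{\cosh x},\qquad
\omega(v)=\kappa W(x+hv)=\max\{\kappa,\,wf(hv)^2\},
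\]
so that $T=\int_0^1\omega(v)\,dv\ge\kappa$. Since $0\le(\ln\cosh)''\le1$,
\begin{equation}
\tau s\le\ln f(s)\le\tau s+s^2/2. \label{eq:f}
\end{equation}

\emph{3) An upper bound on $P$.} For $0\le s\le h$, we claim that
\[
\sqrt{W(x+s)}\,\bigl(\tanh(x+s)-\tau\bigr)\le s .
\]
Where $W(x+s)=1$, this holds because $\tanh$ is $1$-Lipschitz. Elsewhere the left side equals $\sqrt w\,\sinh s/\cosh x$, which is at most $s\exp(s^2/6-\gamma/2)$. By \eqref{eq:h}, $s^2\le6b^2\le3\gamma$, and the claim follows. Together with $\sqrt W\le(1+W)/2$, it yields
\begin{equation}
P\le\kappa\int_0^1v\,(\kappa+\omega(v))\,dv=\kappa(T-I),\qquad
I=\int_0^1(1-v)(\omega(v)-\kappa)\,dv\in[0,T]. \label{eq:P}
\end{equation}

\emph{4) A lower bound on $T$.} We show that
\begin{equation}
T\ge c,\qquad\text{where } c=\frac{1-b}{1+b}. \label{eq:T}
\end{equation}
Since $T\ge\kappa$, we may assume $\kappa<c$. By \eqref{eq:f} and Jensen's inequality, $T\ge\exp(\tau h-\gamma)$. If $\tau=-u<0$, then \eqref{eq:h} gives
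\[
-\tau h\le2b\kappa(u+u^2)\le b\kappa(1+3u^2)=b\kappa(4-3\kappa).
\]
The final bound also holds when $\tau\ge0$, since then $-\tau h\le0$.

Next, $\kappa(4-3\kappa)\le2(1-b)+b^2/9$. For $b\le1/3$, this follows from $\kappa(4-3\kappa)\le4/3$. For $b>1/3$, we have $\kappa<c<1/2$, so
\[
\kappa(4-3\kappa)\le c(4-3c)=2(1-b)+c^2(2b-1).
\]
The last term is nonpositive if $b\le1/2$. If $b>1/2$, it is at most $b^2/9$, because $c\le1/3$ and $2b-1\le b^2$. Hence
\[
\gamma-\tau h\le2b+\bigl(\tfrac12+\tfrac19\bigr)b^3\le2b+\tfrac23b^3\le\ln(1/c),
\]
which proves \eqref{eq:T}.

\emph{5) An upper bound on $\omega$.} We show that
\begin{equation}
\omega(v)\le1/a\qquad(0\le v\le1). \label{eq:omega}
\end{equation}
By \eqref{eq:f}, it suffices to prove that $J=s(s+2\tau)$ is at most $\gamma+\ln(1/a)$ for $0\le s\le h$. The series of the logarithm gives
\[
\gamma+\ln(1/a)\ge b+\tfrac52b^2+\tfrac56b^3+\tfrac14b^4\ge\max\bigl\{b+2b^2,\ \tfrac92b^2\bigr\}.
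\]
For the second entry of the maximum, the difference is $b[(1-b)^2+b^2(3b-2)/12]$. This is clearly nonnegative for $b\ge2/3$. For $b\le2/3$, use $(1-b)^2\ge1/9\ge b^2/6$.

If $\tau\ge0$, put $q=1-\tau\in(0,1]$. By \eqref{eq:h}, $J\le4bq(1-aq)$. For $b\le1/2$, this is at most $b/a\le b+2b^2$. For $b\ge1/2$, it is increasing in $q$ on $(0,1]$ and so is at most $4b^2$.

If $\tau=-u<0$, then $s\le2b\kappa(1+u)$, and therefore $s-2u\le2b\kappa$. Thus
\[
J\le4b^2(1-u)^2(1+u)^3\le\tfrac92b^2,
\]
since $(1-u)^2(1+u)^3$ has maximum $3456/3125<9/8$, at $u=1/5$. This proves \eqref{eq:omega}.

\emph{6) Proof of \eqref{eq:key}.} Suppose first that $T\le1$. By \eqref{eq:P} and $\kappa\le T$, we have $T-P\ge T(1-T)$. Also, \eqref{eq:T} is equivalent to $1-T\le(2b/a)T$. These two inequalities give \eqref{eq:key}.

Suppose now that $T>1$. Let $\chi=\max\{\omega-1,0\}$ and $F(v)=\int_v^1\chi$. Then $F(0)\ge T-1$. By \eqref{eq:omega}, $\chi\le b/a$, so $F(v)\le(1-v)b/a$. Using \eqref{eq:P} and $\kappa\le1$,
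\[
T-P\ge I\ge\int_0^1(1-v)\chi(v)\,dv\ge\frac ab\int_0^1F(v)\chi(v)\,dv
=\frac{a}{2b}F(0)^2\ge\frac{a}{2b}(T-1)^2 .
\]
So \eqref{eq:key} holds in both cases.

\emph{7) Summation.} The function $V_\beta$ decreases up to $x_\beta$ and increases afterwards. Hence clipping cannot increase it when $\beta\in[\lambda^+,1-\lambda^+]$, and \eqref{eq:step} gives
\begin{equation}
e_t^2-\frac{r_t^2}{a^2}\le\frac{V_\beta(x_t)-V_\beta(x_{t+1})}{ab}. \label{eq:progress}
\end{equation}
Since $W\le\cosh^2$ and $|\xi|\le1$,
\begin{equation}
-V_\beta(x)\le\int_0^{|x|}(1-\tanh s)\cosh^2s\,ds=\int_0^{|x|}\frac{1+\exp(-2s)}{2}\,ds\le\frac{1+2|x|}{4}. \label{eq:Vlow}
\end{equation}
If $x_\beta$ is finite, it minimizes $V_\beta$, so also $-V_\beta(x)\le(1+2|x_\beta|)/4$. Summing \eqref{eq:progress} and using $V_\beta(x_1)=0$ proves the loss bound in \eqref{eq:main}.

We prove $|\rho_{t+1}|\le\ln N_t$, with $N_t=150+9bt$, by induction from $\rho_1=0$. By symmetry it suffices to bound $\rho_t+2h$ from above. If $\rho_t\le0$, this quantity is at most $128/27<\ln150$. If $\rho_t\ge0$, then by \eqref{eq:h} it is at most $\rho_t+8b/(1+\exp\rho_t)$. This is a convex function of $\rho_t\in[0,\ln N_{t-1}]$. Its value at the left endpoint is $4b<\ln150$. Its value at the right endpoint is at most
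\[
\ln N_{t-1}+\frac{8b}{N_{t-1}}\le\ln N_{t-1}+\frac{9b}{N_t}\le\ln N_t .
\]
This completes \eqref{eq:main} and \eqref{eq:free}.

Finally, let $\lambda^+>0$ and
\[
D=2\int_0^{\rho^+/2}\cosh^2s\,ds=\frac{\rho^++\sinh\rho^+}{2}\le\frac{1}{2\lambda^+}.
\]
For $|x|,|x'|\le\rho^+/2$, bounding the integrands by $(1\pm\tanh s)\cosh^2s$ gives $V_\beta(x)-V_{\beta'}(x')\le D$. Also, $|V_\beta(x)-V_{\beta'}(x)|\le D|\beta-\beta'|$. Summing \eqref{eq:progress} over the window, with $\beta=\beta_t$ in round $t$, gives \eqref{eq:track}. $\Box$\\

We now turn to lower bounds. For $A>1$, write
\[
\theta_A=A-\sqrt{A^2-A}\in(1/2,1).
\]
This is the smaller root of the quadratic $Q_A$ in \eqref{eq:step}.\\

\noindent
{\bf Lemma:} The following hold for every $\mu>0$ and $0\le\lambda^+<1/2$.
\begin{itemize}
\item[(a)] If $b\ge1$, or if $b<1$ and $A<(1-b)^{-2}$, then $\liminf_{n}R_n(A)/n>0$.
\item[(b)] If $A>1$, then $R_n(A)\ge(\theta_A/\mu)\ln\bigl(1+\tfrac12\mu Y^2n\sqrt{1-1/A}\bigr)$.
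\item[(c)] $R_n(1)\ge\max\bigl\{(2/\mu)\ln(1+\tfrac12\mu Y^2n),\ 2\lambda^+Y^2n\bigr\}$.
\item[(d)] If $\lambda^+\le1/4$, then $R_n(1)\ge(n-1)Y^2\tanh(\min\{2b,1/2\})$.
\end{itemize}

\medskip\noindent
{\bf Proof:} The algorithm is deterministic, so signals defined in terms of its current weight form fixed individual sequences.

(a) Choose $\alpha\in(0,1]$ such that $A(1-b\alpha^2)^2<1$, and take $\hat y_{1,t}=\alpha$, $\hat y_{2,t}=-\alpha$. For small $\delta>0$, put $E=\delta\cosh^2\delta/(b\alpha)$ and
\[
y_1=\frac{\delta}{2b\alpha},\qquad y_t=(-1)^t(\alpha\tanh\delta-E)\quad(t\ge2).
\]
Here $h=2b\alpha\kappa e$. By induction, $x_t=(-1)^t\delta$ and $e_t=-(-1)^tE$ for $t\ge2$. If $\delta$ is small enough, the signals lie in $[-1,1]$ and clipping never acts. The comparator $\beta=1/2$ has error $y_t$, and for $t\ge2$,
\[
\frac{y_t^2}{e_t^2}=\Bigl(1-\frac{b\alpha^2\tanh\delta}{\delta\cosh^2\delta}\Bigr)^2\longrightarrow(1-b\alpha^2)^2\qquad(\delta\to0).
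\]
For a small fixed $\delta$, every round $t\ge2$ therefore adds the same positive amount to $L_n-AL_n(1/2)$.

(b) Let $d=\sqrt{1-1/A}$, so that $\theta_A=A(1-d)$. Take $\hat y_{1,t}=0$, $\hat y_{2,t}=-d$ and $y_t=(1-d)(1-\lambda_t)$. Then $e_t=1-\lambda_t$, and the comparator $\beta=1$ has error $(1-d)e_t$. Put $S_t=d\sum_{i\le t}e_i^2$. Since $1-A(1-d)^2=2d\theta_A$, we have $L_n-AL_n(1)=2\theta_AS_n$.

The increment of $\rho_t$ lies in $[0,\mu de_t^2]$. Hence $0\le\rho_t\le\mu S_{t-1}$ and $e_t\ge\frac12\exp(-\mu S_{t-1})$. It follows that
\[
\exp(2\mu S_t)\ge\exp(2\mu S_{t-1})(1+2\mu de_t^2)\ge\exp(2\mu S_{t-1})+\mu d/2 .
\]
Summing over $t$ proves (b).

(c) Take $y_t=1$, $\hat y_{1,t}=0$ and $\hat y_{2,t}=-1$, and now put $S_t=\sum_{i\le t}(1-\lambda_i)$. Since $e_t=2-\lambda_t$, we have $L_n-L_n(1)\ge2S_n\ge2\lambda^+n$. The increment of $\rho_t$ lies in $[0,\mu(1-\lambda_t)]$, so $1-\lambda_t\ge\frac12\exp(-\mu S_{t-1})$. As in (b), $\exp(\mu S_t)\ge\exp(\mu S_{t-1})+\mu/2$, which proves (c).

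(d) Take $\hat y_{1,t}=1$ and $\hat y_{2,t}=-1$. Let $y_t=-1$ if $\tau_t\ge0$, and $y_t=1$ otherwise. Then $|e_t|=1+|\tau_t|$, so $L_n-L_n(1/2)\ge2\sum_{t\le n}|\tau_t|$. It suffices to show that
\[
|\tau_t|+|\tau_{t+1}|\ge\tanh(\min\{2b,1/2\}).
\]
If $|\tau_t|\ge1/2$, or if clipping acts in round $t$, the left side is at least $1/2$. Otherwise, $|x_{t+1}-x_t|=2b(1-\tau_t^2)(1+|\tau_t|)\ge2b$. The claim then follows because $\tanh$ is increasing and subadditive on $[0,\infty)$. $\Box$\\

The weights in part (a) stay arbitrarily close to $1/2$. The factor in Theorem~1 is therefore optimal even under the confinement assumption of \cite{source}. The next theorem shows that part (b) is sharp as well.\\

\noindent
{\bf Theorem 2:} Fix $\mu>0$ and $A\ge1$, and let $\lambda^+=0$. As $n\to\infty$,
\[
R_n(A)=\begin{cases}
\bigl(A-\sqrt{A^2-A}+o(1)\bigr)\dfrac{\ln n}{\mu},& \text{if } b<1 \text{ and } A\ge(1-b)^{-2},\\[2mm]
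\Theta(n),&\text{otherwise.}
\end{cases}
\]

Thus the worst-case excess loss jumps from linear to logarithmic at $A=(1-b)^{-2}$, and no factor makes it bounded.\\

\noindent
{\bf Proof:} By the Lemma and the trivial bound $L_n\le4n$, only the upper bound in the first case remains. We lower the weight \eqref{eq:W} in the far tails, and then truncate the potential.

Since $\gamma\le2b+\frac23b^3\le\ln(1/c)$, we have $c\le w<1$, and so $0<1-w\le(2b/a)w$. As $A\ge a^{-2}$,
\[
Q_A(w/a)\le(1-w)^2-(2b/a)w<0 .
\]
Fix any $p\in(\theta_A,w/a)$. Then $Q_A$ is negative on $[p,w/a]$. For a constant $X$ to be chosen, let $\tilde W=W$ on $[-X,X]$ and $\tilde W=ap\cosh^2$ elsewhere. Let $\tilde V_\beta$ be the corresponding potential \eqref{eq:V}.

We claim that, for large $X$, every step satisfies
\begin{equation}
e^2-Ar^2\le\frac{\tilde V_\beta(x)-\tilde V_\beta(x+h)}{ab}. \label{eq:tilde}
\end{equation}
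For steps contained in $[-X,X]$, this was proved in Theorem~1. By \eqref{eq:h}, any other step lies in $\{|s|\ge X-3\}$. Uniformly over such steps, $\kappa\to0$ and $h\to0$ as $X\to\infty$. Along them, $\tilde W/\cosh^2$ takes only the values $w$ and $ap$ once $X$ is large. Hence the distance from $T/a$ to $[p,w/a]$ tends to zero, and $P\le2\kappa T\to0$. The bracket in \eqref{eq:step} is therefore negative for some $X$ that depends only on $b,A,p$. We fix this $X$. The implied constants below also depend only on $b,A,p$.

As in \eqref{eq:Vlow}, we have $-\tilde V_\beta(x)\le ap|x|/2+O(1)$. Let $X_n=\frac14\ln n$. If $|x_\beta|\le X_n$, we sum \eqref{eq:tilde} and use $\tilde V_\beta\ge\tilde V_\beta(x_\beta)$ to get
\begin{equation}
L_n-AL_n(\beta)\le\frac{pX_n}{2b}+O(1)=\frac{p\ln n}{\mu}+O(1). \label{eq:logbound}
\end{equation}

Otherwise, by symmetry, assume $x_\beta>X_n$. We use the potential $U(x)=\tilde V_\beta(\min\{x,X_n\})$, which has $U(0)=0$ and minimum $\tilde V_\beta(X_n)$. Steps contained in $(-\infty,X_n]$ satisfy \eqref{eq:tilde} with $U$ in place of $\tilde V_\beta$.

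Any other step lies in $[X_n-3,\infty)$, where $|\tanh s-\xi|=O(n^{-1/2})$. In particular, $|r-e|=O(n^{-1/2})$. Along the step, $\tilde W\le\cosh^2=O(1/\kappa)$, while $|h|\le2b\kappa|e|$. So $|U(x+h)-U(x)|=O(|e|n^{-1/2})$. Since $A>1$,
\[
e^2-Ar^2+\frac{U(x+h)-U(x)}{ab}\le-(A-1)e^2+O(|e|n^{-1/2})\le O(1/n).
\]
These errors sum to $O(1)$, so \eqref{eq:logbound} holds uniformly in $\beta\in[0,1]$. Hence $\limsup_n\mu R_n(A)/\ln n\le p$, and we let $p$ decrease to $\theta_A$. $\Box$\\

For fixed $\mu$, the ordinary regret is linear in $n$. Our last result gives its exact growth when both parameters may be chosen with knowledge of $n$.\\

\noindent
{\bf Theorem 3:} As $n\to\infty$,
\[
\inf_{\mu>0,\ 0\le\lambda^+<1/2}R_n(1)=\Bigl(\frac12+o(1)\Bigr)Y^2\sqrt{n\ln n}.
\]
This value is attained, to leading order, by $\lambda^+=0$ and $\mu=2Y^{-2}\sqrt{(\ln n)/n}$.\\

In particular, clipping does not improve the leading term. Moreover, the $O(\sqrt n)$ rate of \cite{barakat} cannot be extended to all comparators in $[0,1]$ by any choice of $\mu$ and $\lambda^+$.\\

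\noindent
{\bf Proof:} Let $b_n=\frac14\sqrt{(\ln n)/n}$, and let $n$ be large. The first bound in part (c) of the Lemma decreases with $\mu$. For $b\le b_n$, it gives
\[
R_n(1)\ge\sqrt{n/\ln n}\,\ln\bigl(1+\sqrt{n\ln n}\bigr)\ge\tfrac12\sqrt{n\ln n}.
\]
If $\lambda^+>1/4$, part (c) gives $R_n(1)\ge n/2$. In the remaining case, part (d) gives $R_n(1)\ge(n-1)\tanh(2b_n)=(\frac12-o(1))\sqrt{n\ln n}$. This proves the lower bound.

For the upper bound, let $\lambda^+=0$ and $b<1$. All implied constants are now absolute. Write $g=ed$, so that $h=b\kappa g$, and put $\kappa_\beta=1-\xi^2$. Let $\Phi$ be the potential \eqref{eq:V} with $W=\cosh^2$. Then
\[
\Phi'(x)=\frac{\tau-\xi}{\kappa},\qquad
\Phi''(x)=\cosh2x-\xi\sinh2x=1+\frac{2\tau(\tau-\xi)}{\kappa},
\]
and $\Phi'''=O(1/\kappa)$ along a step. Taylor's theorem gives
\[
\frac{\Phi(x+h)-\Phi(x)}{b}=g(\tau-\xi)+\frac{bg^2}{2}\bigl[\kappa^2+2\kappa\tau(\tau-\xi)\bigr]+O(b^2).
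\]
The bracket is at most $\kappa_\beta^2+6|\tau-\xi|$. We add the identity $e^2-r^2=-g(\tau-\xi)-d^2(\tau-\xi)^2/4$ and use $g^2\le4d^2$. Since $12b|\tau-\xi|-(\tau-\xi)^2/4\le144b^2$, we obtain
\begin{equation}
e^2-r^2+\frac{\Phi(x+h)-\Phi(x)}{b}\le\frac b2\kappa_\beta^2g^2+O(b^2). \label{eq:Phi}
\end{equation}

Although $g^2$ can be close to $16$, we show that its time average is at most $4+O(b)$. Let $\psi(\tau)=G(\tau)-G(-\tau)$. From \eqref{eq:G} and $G(\tau)G(-\tau)=4$, we get $g^2\le4+g\psi(\tau)$. The function $\psi$ is Lipschitz on $[-1,1]$ and satisfies $\tau\psi(\tau)\le0$. Therefore
\[
\Psi(x)=-\int_0^x\psi(\tanh s)\cosh^2s\,ds
\]
is nonnegative, and $\Psi'$ has Lipschitz constant $O(1/\kappa)$ along a step. It follows that $\Psi(x+h)-\Psi(x)=-bg\psi(\tau)+O(b^2)$. Summing from $\Psi(x_1)=0$ gives $\sum_tg_t\psi(\tau_t)\le O(bn)$, and hence $\sum_tg_t^2\le4n+O(bn)$.

The bound \eqref{eq:Vlow} applies to $\Phi$. Summing \eqref{eq:Phi} and using the bound on $|\rho_{n+1}|$ in \eqref{eq:main}, we find
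\[
L_n-L_n(\beta)\le\frac{1+\min\{|\rho_\beta|,\ln(150+9bn)\}}{4b}+2b\kappa_\beta^2n+O(b^2n).
\]
Set $b=b_n$. The last term is $O(\ln n)$, and each of the first two is at most $(\frac12+o(1))\sqrt{n\ln n}$. They cannot both be large. If $|\rho_\beta|\le\ln\ln n$, the first is $o(\sqrt{n\ln n})$. Otherwise $\kappa_\beta\le4\exp(-|\rho_\beta|)\le4/\ln n$, and the second is $o(\sqrt{n\ln n})$. These estimates are uniform in $\beta$ and in the signals. $\Box$

\section{Examples}
\label{sec:examples}
The examples here are worked out from the formulas above and involve no simulation. The first two rows of the following table use the parameters of the experiments in \cite{source}. The third row widens the interval in which the weight is assumed to stay.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$Y$ & $\mu$ & $\lambda_0$ & Earlier factor $A_0$ & Optimal factor $(1-b)^{-2}$\\
\hline
$0.5$ & $0.08$ & $0.08$ & $1.43$ & $1.005$\\
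$0.54$ & $0.04$ & $0.08$ & $1.43$ & $1.003$\\
$0.5$ & $0.08$ & $0.01$ & $6.84$ & $1.005$\\
\hline
\end{tabular}
\end{center}

Next, consider the first test sequence of \cite{source}, namely $y_t=\hat y_{1,t}=Y$ and $\hat y_{2,t}=(-1)^tY$. Here $L_n^*=0$, and even rounds cause neither loss nor movement. In odd rounds, $e_t=2Y(1-\lambda_t)$ and $\rho_t$ increases by at most $\mu e_t^2$. Thus $e_t\ge Y\exp(-\mu L_{t-1})$ in these rounds, and the argument of part (b) of the Lemma gives
\[
L_n\ge\frac{1}{2\mu}\ln(1+\mu Y^2n).
\]
The loss is unbounded, so the unclipped weight must eventually leave every interval $[\lambda_0,1-\lambda_0]$. The earlier theorem then ceases to apply, while \eqref{eq:free} holds for all $n$ and has the correct order. If the weight is instead clipped at $\lambda^+>0$, then $L_n\ge2(\lambda^+Y)^2n$. This shows why Theorem~1 restricts the comparator when clipping is used.

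\section{Conclusion}
\label{sec:conclusion}
For arbitrary bounded signals, the unclipped sigmoid mixture competes with the best convex combination, up to a constant factor and a sublinear term, exactly when $\mu Y^2<8$. The best factor is $(1-\mu Y^2/8)^{-2}$. Each attainable factor $A$ carries an additive cost asymptotic to $(A-\sqrt{A^2-A})\mu^{-1}\ln n$. With parameters tuned to the horizon, the worst-case regret is asymptotic to $\frac12Y^2\sqrt{n\ln n}$. Our analysis treats two experts and a learning rate that is constant during the run. Softmax mixtures of more experts and normalized learning rates are not covered.

\end{document}
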